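# A Short Proof of the Almost Sure Convergence of Differential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential temporal difference (TD) learning evaluates a policy under the average reward criterion. Blaser, Wang and Zhang (2026) showed that its $n$-step version converges almost surely without a local clock, always in the on-policy setting and under any of three conditions in the off-policy setting. However, their proof imports both the theory of rank-one perturbations of $M$-matrices and a Borkar–Meyn theorem for Markovian noise. We give a short, self-contained proof that uses neither. One identity shows that the mean matrix is stable in all four cases, and one change of variables turns stability into convergence. Among the learning rates allowed in the original statement, we show that the theorem holds exactly for those with $\alpha_t\log t\to0$, and our proof covers all of them.

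## 1 Introduction

The average reward criterion judges a reinforcement learning (RL) agent by its reward per step in the long run. Differential TD (Wan et al., 2021) estimates this quantity and the associated value function from a single trajectory. Its first analysis needed a local clock, meaning a learning rate indexed by the number of visits to the current state. Blaser et al. (2026) removed this requirement. Their main result is the almost sure convergence of on-policy $n$-step differential TD, which they complement with three off-policy results.

Their proof rests on two bodies of theory. To show that the mean matrix of the algorithm is stable, they write it as a perturbed singular $M$-matrix and study its kernels by the Perron–Frobenius theorem. They then apply three results of Bierkens and Ran (2014), proved respectively by Jordan forms, $H$-matrices and continuity of eigenvalues. The fourth case has its own argument. To pass from stability to convergence, they verify six hypotheses of a theorem of Liu et al. (2025). That theorem bounds the iterates by rescaling them and extracting limiting ODE trajectories with the Arzelà–Ascoli theorem. This leads us to ask:

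> *Can the convergence of differential TD without a local clock be proved by direct calculation?*

We answer this question with three contributions. First, we replace the ODE method by a change of variables under which the recursion is a contraction up to a negligible error. No separate proof of boundedness is needed. Second, we obtain all four stability results from one formula for the real part of an eigenvalue. Third, we determine exactly which learning rates the theorem allows.

The third point corrects the original statement. As printed, it admits $\alpha_t=1/\log(t+2)$, for which convergence fails in a one-state problem. We add the condition $\alpha_t\log t\to0$ and prove that it is necessary (Theorem 5.1). Our argument also covers every instance to which the original proof applies (Remark 4.6).

## 2 Background

We write $e$ for the all-one vector, $e_s$ for the $s$-th coordinate vector, $x^*$ for the conjugate transpose of $x$, and $\|\cdot\|$ for the Euclidean norm. A matrix is *strictly positive stable* if all its eigenvalues have positive real part. Appendix A states the textbook facts that we use.

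Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space, reward function $r$ and transition kernel $p$. The agent follows a behavior policy $\mu$, so that $A_t\sim\mu(\cdot|S_t)$, $R_{t+1}=r(S_t,A_t)$ and $S_{t+1}\sim p(\cdot|S_t,A_t)$. It evaluates a target policy $\pi$, which has transition matrix $P_\pi$ and expected reward vector $r_\pi$.

Under Assumption 4.1 below, the two policies have positive stationary distributions $d_\mu$ and $d_\pi$. We write $D_\mu$ and $D_\pi$ for the corresponding diagonal matrices. The average reward is $\bar J_\pi=d_\pi^\top r_\pi$. The solutions of the Bellman equation

$$v=r_\pi-\bar J_\pi e+P_\pi v \tag{1}$$

form a line $\mathcal V_*=\{v_\pi+ce: c\in\mathbb R\}$, by Fact A.1.

## 3 Differential Temporal Difference Learning

Fix $n\ge1$, $\eta>0$ and arbitrary initial estimates $v_0\in\mathbb R^{|\mathcal S|}$ and $J_0\in\mathbb R$. Update number $t$ uses the window

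$$Y_t\doteq(S_t,A_t,\dots,A_{t+n-1},S_{t+n}).$$

For a window $y=(s_0,a_0,\dots,s_n)$, let $\rho(y)\doteq\prod_{k<n}\pi(a_k|s_k)/\mu(a_k|s_k)$ and $R(y)\doteq\sum_{k<n}r(s_k,a_k)$. The $n$-step algorithm of Blaser et al. (2026) is

$$
\begin{aligned}
\delta_t&=R(Y_t)-nJ_t+v_t(S_{t+n})-v_t(S_t),\\
v_{t+1}&=v_t+\alpha_t\rho(Y_t)\delta_t\,e_{S_t},\\
J_{t+1}&=J_t+\tfrac{\eta}{n}\alpha_t\rho(Y_t)\delta_t.
\end{aligned}\tag{2}
$$

They index the iterates and learning rates by $t+n-1$ instead of $t$. This shift affects none of the assumptions below.

Following Wan et al. (2021), we note that (2) conserves $nJ_t-\eta e^\top v_t$. We can therefore name the limit in advance. Let $v_\infty$ be the unique point of $\mathcal V_*$ with

$$n\bar J_\pi-\eta e^\top v_\infty=nJ_0-\eta e^\top v_0,$$

and let $x_t\doteq v_t-v_\infty$. Then

$$n(J_t-\bar J_\pi)=\eta e^\top x_t. \tag{3}$$

Substituting (3) into (2) gives

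$$x_{t+1}=x_t+\alpha_t\bigl(b(Y_t)-G(Y_t)x_t\bigr), \tag{4}$$

where

$$
\begin{aligned}
G(y)&\doteq\rho(y)\,e_{s_0}(e_{s_0}-e_{s_n}+\eta e)^\top,\\
b(y)&\doteq\rho(y)\bigl(R(y)-n\bar J_\pi+v_\infty(s_n)-v_\infty(s_0)\bigr)e_{s_0}.
\end{aligned}
$$

## 4 Convergence of Differential Temporal Difference Learning

The first two assumptions are those of Blaser et al. (2026).

**Assumption 4.1 (Ergodicity and coverage).** Both $\mu$ and $\pi$ induce irreducible, aperiodic chains on $\mathcal S$, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 4.2.** The deterministic sequence $\alpha_t>0$ decreases to $0$, with $\sum_t\alpha_t=\infty$ and $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$.

**Assumption 4.3.** $\alpha_t\log t\to0$.

The rates $\alpha_t=C_1/(t+C_2)^\beta$ with $C_1,C_2>0$ satisfy Assumptions 4.2 and 4.3 for every $\beta\in(0,1]$. Assumption 4.3 also holds for every decreasing square-summable sequence, since $t\alpha_t^2$ is then bounded.

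Let $\mathcal Y$ be the finite set of windows that $\mu$ can generate. The process $\{Y_t\}$ is a Markov chain on $\mathcal Y$. It is irreducible, because the last state of any window leads to the first state of any other. Its stationary distribution $d_{\mathcal Y}$ draws $s_0\sim d_\mu$ and then follows $\mu$. Weighting by $\rho$ replaces $\mu$ by $\pi$ in the choice of actions, so

$$
\begin{aligned}
\mathbb E_{d_{\mathcal Y}}[G]&=A\doteq D_\mu\bigl(I-P_\pi^n+\eta ee^\top\bigr),\\
\mathbb E_{d_{\mathcal Y}}[b]&=D_\mu\Bigl(\sum_{k<n}P_\pi^kr_\pi-n\bar J_\pi e+P_\pi^nv_\infty-v_\infty\Bigr)=0.
\end{aligned}\tag{5}
$$

The last equality is (1) iterated $n$ times.

The proof has two steps. We first show that $x_t\to0$ whenever $A$ is strictly positive stable, and we then locate the eigenvalues of $A$. All the probability in the first step is in the following lemma, which says that centered noise telescopes up to a negligible error.

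**Lemma 4.4.** *Let Assumptions 4.1–4.3 hold, and let $g:\mathcal Y\to\mathbb R$ have mean zero under $d_{\mathcal Y}$. Almost surely, there is a sequence $u_t\to0$ with*

$$\alpha_tg(Y_t)=u_{t+1}-u_t+o(\alpha_t). \tag{6}$$

*Proof.* Let $K$ be the transition matrix of $\{Y_t\}$. By Fact A.1, $g=f-Kf$ for some $f$. Thus

$$g(Y_t)=f(Y_t)-f(Y_{t+1})+m_t,\qquad m_t\doteq f(Y_{t+1})-(Kf)(Y_t).$$

The $m_t$ are martingale differences, bounded in absolute value by a constant $B>0$.

By Assumption 4.2, there are $C\ge1$ and $t_0$ such that $\alpha_{t+1}\ge\alpha_t-(C-1)\alpha_t^2$ and $C\alpha_t\le1$ for $t\ge t_0$. Define

$$w_{t_0}=0,\qquad w_{t+1}=(1-C\alpha_t)w_t+\alpha_tm_t.$$

Each $w_t$ is a linear combination of the $m_k$ with deterministic coefficients. Let $\sigma_t$ be the sum of the squares of these coefficients. Then $\sigma_t\le\alpha_t$ by induction, since $\sigma_{t_0}=0$ and

$$\sigma_{t+1}=(1-C\alpha_t)^2\sigma_t+\alpha_t^2\le(1-C\alpha_t)\alpha_t+\alpha_t^2\le\alpha_{t+1}.$$

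For each $\epsilon>0$, Fact A.2 now gives

$$\Pr(|w_t|\ge\epsilon)\le2\exp\bigl(-\epsilon^2/(2B^2\alpha_t)\bigr).$$

By Assumption 4.3, this is eventually at most $t^{-2}$. Hence $w_t\to0$ almost surely, by the Borel–Cantelli lemma.

Take $u_t\doteq w_t-\alpha_tf(Y_t)$. Then $u_t\to0$ and

$$u_{t+1}-u_t=\alpha_tg(Y_t)-C\alpha_tw_t+(\alpha_t-\alpha_{t+1})f(Y_{t+1}).$$

The last two terms are $o(\alpha_t)$. ∎

We now absorb the telescoping terms into the iterate.

**Lemma 4.5.** *Let Assumptions 4.1–4.3 hold, and let $A$ be strictly positive stable. Then $v_t\to v_\infty$ and $J_t\to\bar J_\pi$ almost surely.*

*Proof.* By (5), Lemma 4.4 applies to each entry of $A-G$ and of $b$. Fix a sample path on which its conclusion holds for all these entries. We obtain matrices $U_t\to0$ and vectors $u_t\to0$ for which (4) reads

$$x_{t+1}-x_t=-\alpha_tAx_t+(U_{t+1}-U_t)x_t+(u_{t+1}-u_t)+o(\alpha_t)(1+\|x_t\|).$$

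Define

$$z_t\doteq x_t-U_tx_t-u_t.$$

The two middle terms cancel in the increment of $z_t$, leaving

$$z_{t+1}-z_t=-\alpha_tAx_t-U_{t+1}(x_{t+1}-x_t)+o(\alpha_t)(1+\|x_t\|).$$

Since $\mathcal Y$ is finite, (4) gives $x_{t+1}-x_t=O(\alpha_t)(1+\|x_t\|)$. The term containing $U_{t+1}$ therefore joins the error. Moreover, $x_t-z_t=o(1)(1+\|x_t\|)$, so eventually $1+\|x_t\|\le2(1+\|z_t\|)$. Consequently,

$$z_{t+1}=(I-\alpha_tA)z_t+o(\alpha_t)(1+\|z_t\|). \tag{7}$$

Take the norm $\|\cdot\|_M$ and the constant $c>0$ from Fact A.3, and fix $\epsilon\in(0,1)$. For all large $t$, (7) gives

$$
\begin{aligned}
\|z_{t+1}\|_M-\epsilon&\le(1-2c\alpha_t)\|z_t\|_M+c\epsilon\alpha_t(1+\|z_t\|_M)-\epsilon\\
&\le(1-c\alpha_t)\bigl(\|z_t\|_M-\epsilon\bigr).
\end{aligned}
$$

As $\sum_t\alpha_t=\infty$, it follows that $\limsup_t\|z_t\|_M\le\epsilon$. Hence $z_t\to0$, and so $x_t\to0$. Equation (3) then gives $J_t\to\bar J_\pi$. ∎

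**Remark 4.6.** In place of Assumption 4.3, the proof of Blaser et al. (2026) relies on their Assumption A.6. The remarks of Liu et al. (2025) that they cite establish it for polynomial rates with $\beta\in(1/2,1]$. Because the update is affine in $v$, that assumption implies $u_t\doteq\alpha_t\sum_{k<t}g(Y_k)\to0$ for each entry $g$ of $A-G$ and $b$. This sequence already satisfies (6), since

$$u_{t+1}-u_t-\alpha_tg(Y_t)=(\alpha_{t+1}-\alpha_t)\sum_{k\le t}g(Y_k)=o(\alpha_t).$$

So whenever their proof applies, ours does too, and it then needs neither Lemma 4.4 nor Assumption 4.3.

It remains to study the eigenvalues of $A$. For $x\in\mathbb C^{|\mathcal S|}$, define the Dirichlet form

$$\mathcal E(x)\doteq\frac12\sum_{i,j}d_\pi(i)P_\pi^n(i,j)\,|x_i-x_j|^2.$$

Under Assumption 4.1, $P_\pi^n$ is irreducible. Hence $\mathcal E(x)>0$ unless $x$ is constant.

**Lemma 4.7.** *Let Assumption 4.1 hold. If $Ax=\lambda x$, then*

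$$(\operatorname{Re}\lambda)\sum_i\frac{d_\pi(i)}{d_\mu(i)}|x_i|^2=\mathcal E(x)+\eta\operatorname{Re}\bigl[(x^*d_\pi)(e^\top x)\bigr]. \tag{8}$$

*Proof.* Expanding the squares in $\mathcal E$ and using $P_\pi^ne=e$ and $d_\pi^\top P_\pi^n=d_\pi^\top$ gives $\mathcal E(x)=\operatorname{Re}\,x^*D_\pi(I-P_\pi^n)x$. Now multiply $\lambda x=Ax$ on the left by $x^*D_\pi D_\mu^{-1}$ and take real parts. ∎

Thus $\operatorname{Re}\lambda>0$ whenever the right side of (8) is positive.

### 4.1 On-Policy Case

**Theorem 4.8.** *Let Assumption 4.1 hold with $\mu=\pi$. Then $A$ is strictly positive stable for all $n\ge1$ and $\eta>0$.*

*Proof.* Let $Ax=\lambda x$ with $x\ne0$. Since

$$e^\top A=d_\pi^\top(I-P_\pi^n+\eta ee^\top)=\eta e^\top,$$

either $\lambda=\eta>0$ or $e^\top x=0$. In the second case $x$ is not constant, and the right side of (8) equals $\mathcal E(x)>0$. ∎

With Lemma 4.5, this proves the main result of Blaser et al. (2026, Theorem 4.6 and Corollary 4.7).

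**Corollary 4.9.** *Let Assumptions 4.1–4.3 hold with $\mu=\pi$. For all $n\ge1$, $\eta>0$ and initial estimates, the iterates (2) satisfy $v_t\to v_\infty\in\mathcal V_*$ and $J_t\to\bar J_\pi$ almost surely.*

### 4.2 Off-Policy Case

The same identity gives the three off-policy results. Let $q$ be the smallest nonzero value of $d_\pi(i)P_\pi^n(i,j)$.

**Theorem 4.10.** *Let Assumption 4.1 hold, and let $n\ge1$ and $\eta>0$. Then $A$ is strictly positive stable under any one of the following conditions:*

1. *$\eta\le2q/|\mathcal S|^2$;*
2. *$\eta\le2\min_{i,j}P_\pi^n(i,j)$;*
3. *$P_\pi^n$ is doubly stochastic.*

*Proof.* We show that the right side of (8) is positive for every $x\ne0$. Since $4\operatorname{Re}(\bar x_ix_j)=|x_i+x_j|^2-|x_i-x_j|^2$, it equals

$$\Bigl[\mathcal E(x)-\frac\eta4\sum_{i,j}d_\pi(i)|x_i-x_j|^2\Bigr]+\frac\eta4\sum_{i,j}d_\pi(i)|x_i+x_j|^2.$$

The last sum is positive because of its terms with $i=j$. For the first two conditions, it therefore suffices to show that the bracket is nonnegative.

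Under Condition 1, join $i$ to $j$ by a path of $P_\pi^n$ with no repeated state. The Cauchy–Schwarz inequality along this path gives $|x_i-x_j|^2\le2|\mathcal S|\mathcal E(x)/q$. The bracket is thus at least $\bigl(1-\eta|\mathcal S|^2/(2q)\bigr)\mathcal E(x)\ge0$.

Under Condition 2, the bracket is nonnegative term by term.

Under Condition 3, $d_\pi=e/|\mathcal S|$, so the right side of (8) is $\mathcal E(x)+\eta|e^\top x|^2/|\mathcal S|$. This vanishes only if $x$ is constant and sums to zero, that is, only if $x=0$. ∎

Applying Lemma 4.5 again gives the following.

**Corollary 4.11.** *Let Assumptions 4.1–4.3 and one of the conditions of Theorem 4.10 hold. For all initial estimates, the iterates (2) satisfy $v_t\to v_\infty\in\mathcal V_*$ and $J_t\to\bar J_\pi$ almost surely.*

The three conditions give Corollaries 4.10, 4.13 and 4.16 of Blaser et al. (2026), respectively. The first of these asserts only that some threshold $\eta_0>0$ exists. Condition 1 supplies one that is explicit and independent of the behavior policy.

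## 5 Challenges and Open Problems

We now show that Assumption 4.3 cannot be weakened. The example is on-policy and doubly stochastic, and it works for every $\eta>0$. It therefore applies to all four convergence statements.

**Theorem 5.1.** *Let $\{\alpha_t\}$ satisfy Assumption 4.2 but not Assumption 4.3. Consider the MDP with one state and two actions with rewards $+1$ and $-1$. Let $\mu=\pi$ be uniform and let $n=1$. For every $\eta>0$, almost surely $v_t$ does not converge.*

*Proof.* The rewards are independent fair signs, and

$$J_{t+1}=J_t+\eta\alpha_t(R_{t+1}-J_t).$$

Since $J_t-\eta v_t$ is constant, it suffices to show that $J_t$ does not converge.

For large $T$, let $\ell\doteq\lfloor\frac14\log_2T\rfloor$. The interval $[T/2,T]$ contains $\lfloor T/(4\ell)\rfloor$ disjoint blocks of $2\ell$ consecutive updates. Call a block *good* if its first $\ell$ rewards are $+1$ and its last $\ell$ rewards are $-1$. Each block is good with probability $4^{-\ell}\ge T^{-1/2}$, independently of the others. The probability that none is good is at most $\exp(-T^{-1/2}\lfloor T/(4\ell)\rfloor)$, which is summable in $T$. Almost surely, then, there is a good block for every large $T$.

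Since Assumption 4.3 fails, there is $\kappa>0$ such that $\ell\alpha_T\ge\kappa$ for infinitely many $T$. For large such $T$, we have $\eta\alpha_T\le\eta\alpha_t\le1$ on $[T/2,T]$. So for each $\xi\in\{+1,-1\}$, the half of a good block with rewards $\xi$ multiplies $|J_t-\xi|$ by at most $\theta\doteq\exp(-\eta\kappa)<1$. A finite limit $J$ would satisfy $|J-\xi|\le\theta|J-\xi|$ for both signs. This would give both $J=1$ and $J=-1$. ∎

Some restriction is also needed in Theorem 4.10. Antrobius and Zhang (2026) construct an off-policy MDP whose matrix $A$ is unstable on an interval of values of $\eta$. We have not optimized the constant in Condition 1. We leave open how to describe, in terms of $P_\pi^n$, the values of $\eta$ for which $A$ is stable for every positive $d_\mu$.

## 6 Related Work

**Average Reward RL.** Tsitsiklis and Van Roy (1999) analyzed TD learning for the average reward. Differential TD and its conserved quantity are due to Wan et al. (2021). The closest work is Blaser et al. (2026), to whom the $n$-step algorithm, the matrix $A$ and the four convergence cases are due. Antrobius and Zhang (2026) describe the stability region of $A$ for a given behavior policy and reprove the small-$\eta$ case by a perturbation argument.

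**Convergence of RL Algorithms.** The ODE method (Borkar and Meyn, 2000; Liu et al., 2025) handles nonlinear recursions far more general than (4). For linear recursions, results of the type of Lemma 4.5 are classical, and pathwise treatments include Walk and Zsidó (1989) and Kouritzin (1996). The devices that we combine also have earlier sources. Poisson's equation is the standard way to extract a martingale from Markovian noise (Benveniste et al., 1990). Relation (6) is a form of the decomposition condition of Wang et al. (1996), which Wang et al. (1997) relate to weighted averages. The passage from $x_t$ to $z_t$ is a discrete version of the near-identity transformation of averaging theory (Khalil, 2002, Chapter 10), and it is close to the perturbation methods of Kushner and Yin (2003). Learning rates of order $o(1/\log t)$ appear in Benaïm (1999) and Kushner and Yin (2003).

**Matrix Stability and Dirichlet Forms.** The equality $e^\top D_\pi(I-P_\pi^n)=0$ behind Theorem 4.8 is also the key observation of Blaser et al. (2026). The resulting alternative for $\lambda$ is the eigenvalue shift of Brauer (1952); see also Bierkens and Ran (2014, Proposition 1.3). In the doubly stochastic case, (8) reduces to the quadratic form that Blaser et al. use. Dirichlet forms have been applied to other TD algorithms by Ollivier (2018), Sakha et al. (2026) and Tian et al. (2026). The path estimate for Condition 1 is a crude Poincaré inequality in the manner of Diaconis and Stroock (1991).

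## 7 Conclusion

The convergence of differential TD without a local clock follows from the identity (8) and the substitution $z_t=x_t-U_tx_t-u_t$. The identity replaces the theory of perturbed $M$-matrices, and the substitution replaces the ODE method. The argument also identifies the limit, gives an explicit off-policy range for $\eta$, and covers exactly those learning rates in Assumption 4.2 for which the theorem is true.

## Appendix A: Mathematical Background

**Fact A.1 (Poisson's equation).** *Let $K$ be a finite irreducible stochastic matrix with stationary distribution $d$. If $d^\top g=0$, then $f-Kf=g$ has a solution, unique up to an additive constant.*

Indeed, if $f=Kf$, then no transition leaves the set where $f$ is maximal, so $f$ is constant. The range of $I-K$ thus has codimension one. It lies in the hyperplane $\{g:d^\top g=0\}$, so it equals that hyperplane.

**Fact A.2 (Azuma, 1967).** *Let $m_k$ be martingale differences with $|m_k|\le B$. Let $c_k$ be finitely many deterministic numbers with $\sum_kc_k^2\le\sigma$, where $B,\sigma>0$. Then for every $\epsilon>0$,*

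$$\Pr\Bigl(\Bigl|\sum_kc_km_k\Bigr|\ge\epsilon\Bigr)\le2\exp\Bigl(-\frac{\epsilon^2}{2B^2\sigma}\Bigr).$$

**Fact A.3 (Lyapunov norm).** *If a real matrix $A$ is strictly positive stable, there are a norm $\|\cdot\|_M$ and a constant $c>0$ such that, for all sufficiently small $\alpha>0$ and all $z$,*

$$\|(I-\alpha A)z\|_M\le(1-2c\alpha)\|z\|_M.$$

Indeed, $M\doteq\int_0^\infty\exp(-sA^\top)\exp(-sA)\,ds$ is positive definite and satisfies $A^\top M+MA=I$ (Khalil, 2002, Theorem 4.6). Put $\|z\|_M^2\doteq z^\top Mz$ and $c\doteq1/(8\lambda_{\max}(M))$. For small $\alpha$,

$$\|(I-\alpha A)z\|_M^2=\|z\|_M^2-\alpha\|z\|^2+\alpha^2\|Az\|_M^2\le\|z\|_M^2-\tfrac\alpha2\|z\|^2\le(1-2c\alpha)^2\|z\|_M^2.$$
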